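# A SHORT PROOF OF THE PREDICTIVE COST EXPANSION FOR ROBUST GAUSSIAN PROCESS REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Student-$t$ prediction improves on plug-in Gaussian prediction in a Gaussian process (GP) model with unknown scale, and robust fitting gives up part of the improvement. Anonymous (2027) quantified this loss for density power divergence (DPD) fitting: it is linear in the robustification parameter, up to a quadratic remainder, on an interval that does not depend on the responses. We give a shorter proof of the full theorem. One elementary perturbation bound, applied with complex parameters, both constructs the fit and controls the remainder, so no derivative estimates have to be propagated through the fitting equations. The linear coefficient comes from integration by parts and the derivative of an explicit tempered GP fit. The resulting remainder constant does not depend on the kernel or the inputs.

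## 1 INTRODUCTION

Protection against outliers has a price when there are no outliers (Basu et al., 1998). In GP regression with a shared variance scale, this price can be measured against an exact benchmark, the gain $\Delta_{n,p}$ of Student-$t$ over Gaussian prediction for $p$ targets given $n$ observations. Theorem 1 of Anonymous (2027) states that DPD fitting with parameter $\beta$ changes this gain to $\Delta_{n,p}-c_{1,p}\beta+O(\beta^2)$, with an explicit $c_{1,p}$.

The difficulty is uniformity. The fit is defined implicitly, and it must be controlled for all responses on one interval of $\beta$, whose length is specified up to a universal constant. The original proof differentiates a fixed point map that contains an implicit scalar root. It then carries first and second derivative bounds through the weights, covariance, residuals, precision and predictive density. We show that these computations can be avoided.

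The proof has three parts.

- **Construction.** We write stationarity as $z=\beta F(z,\beta)$ for an explicit holomorphic map $F$. A bound on the values of $F$ makes the right side a contraction, by Cauchy's estimate.
- **Remainder.** The same bound and the Schwarz lemma control the remainder near zero. A crude comparison of positive definite matrices covers the rest of the interval.
- **Coefficient.** Scale-invariant perturbations of the predictor have no first-order cost. The remaining perturbation multiplies the log likelihood by a common factor, and its effect is explicit.

## 2 RELATED WORK

**The original proof.** The theorem is due to Anonymous (2027), whose Appendix E is the only earlier proof we know. We keep three of its ideas: iteration on marginal variances and squared residuals, continuation of a nonsingular Hessian from $\beta=0$, and the separation of Gaussian length and direction. Its calculation also shows that only a term logarithmic in the response scale survives averaging. We isolate that term before calculating. No result of that paper is assumed.

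**Variational fitting and tempering.** The objective is an instance of generalized variational inference (Knoblauch et al., 2022), and Knoblauch (2019) gives the Gaussian average of the DPD loss. Representing a Gaussian variational solution as a conjugate fit with diagonal weights is standard (Opper & Archambeau, 2009; Khan & Lin, 2017). Fujisawa et al. (2026) observe, for Hölder posteriors, that rescaling the data amounts to changing the temperature. The same effect produces $c_{1,p}$.

**Analytic and predictive tools.** That a holomorphic map sending a domain strictly inside itself contracts is the idea of Earle & Hamilton (1970); see Harris (2003). We prove the elementary variant that we need. The optimality of Student-$t$ prediction among equivariant procedures (Liang & Barron, 2004) motivates our treatment of scale-invariant perturbations. Our integration by parts is in the style of Stein (1981). Fourdrinier et al. (2018) use related identities for Student-$t$ predictive densities.

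## 3 PRELIMINARIES

The latent function has covariance $k/\tau$ and the noise has variance $\sigma^2/\tau$. Let $K\succ0$ be the $n\times n$ training kernel matrix and $K_*$ the $n\times p$ cross-kernel matrix. Let $\widetilde K_{**}$ be the test kernel matrix, including $\sigma^2I$ if the targets are noisy. Put $K_y=K+\sigma^2I$ and

$$A=K_*^\top K^{-1},\qquad R=\widetilde K_{**}-K_*^\top K^{-1}K_*\succeq0,\qquad V=\widetilde K_{**}-K_*^\top K_y^{-1}K_*.$$

As in the original setting, $V\succ0$, so that predictive densities exist.

A *fit* is a triple $U=(m,S,\tau)$ with $m\in\mathbb R^n$, $S\succ0$ and $\tau>0$. It represents the latent distribution $\mathcal N(m,S/\tau)$. For responses $y\ne0$, the *ordinary fit* $\bar U$ is

$$\bar m=KK_y^{-1}y,\qquad \bar S=(K^{-1}+\sigma^{-2}I)^{-1},\qquad \bar\tau=\frac{n}{y^\top K_y^{-1}y}.\tag{1}$$

The Woodbury identity gives $V=R+A\bar SA^\top$.

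## 4 DPD FITTING AND STUDENTIZED PREDICTION

### 4.1 DPD objective

Write $e=y-m$, $\zeta_\beta=(\tau/(2\pi\sigma^2))^{\beta/2}$, $\xi_\beta=(1+\beta)^{-3/2}$ and

$$w_i=\Big(1+\frac{\beta S_{ii}}{\sigma^2}\Big)^{-1/2}\exp\Big\{-\frac{\beta\tau e_i^2}{2(\sigma^2+\beta S_{ii})}\Big\}.$$

The objective is

$$J_\beta(U)=\zeta_\beta\sum_{i=1}^n\Big(\xi_\beta-\frac{w_i}{\beta}\Big)+\frac n\beta-n+\frac12\Big\{\operatorname{Tr}(K^{-1}S)+\tau m^\top K^{-1}m-n+\log\frac{\det K}{\det S}\Big\}.\tag{2}$$

It extends analytically across $\beta=0$, because $1-\zeta_\beta w_i$ vanishes there.

The *solution path* consists of the stationary points of $J_\beta$ in the region

$$S_{ii}\le K_{ii},\qquad \tau e_i^2\le2n(\sigma^2+\beta S_{ii}),\qquad i=1,\dots,n.\tag{3}$$

These inequalities describe the unit cube in which Anonymous (2027, Appendix E.2) solves the stationary equations. Theorem 1 shows that there is exactly one such point for each $\beta$, so our path is the original one.

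### 4.2 Studentized prediction

For the fit $(m,S,\tau)$ on the path at $\beta$, the Studentized predictor and the ordinary Gaussian benchmark are

$$q_\beta=\mathrm{St}_n\big(Am,\ (R+ASA^\top)/\tau\big),\qquad q_{\mathrm G}=\mathcal N(A\bar m,\ V/\bar\tau).\tag{4}$$

Here $\mathrm{St}_n(\mu,\Sigma)$ is the $p$-variate Student-$t$ distribution with $n$ degrees of freedom, location $\mu$ and scale matrix $\Sigma$.

## 5 FINITE-SAMPLE PREDICTIVE PERFORMANCE

### 5.1 Prediction setup

Let $n>2$, and draw the responses $y$ and targets $y_*$ from the GP model with precision $\tau_0$. The risk $\mathcal R_p(q)$ is the expected Kullback–Leibler divergence from the true conditional law of $y_*$ to $q$. The gain of interest is

$$G_p(\beta)=\mathcal R_p(q_{\mathrm G})-\mathcal R_p(q_\beta)=\mathbb E\log\frac{q_\beta(y_*\mid y)}{q_{\mathrm G}(y_*\mid y)}.$$

### 5.2 Studentization gain and DPD predictive cost

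**Lemma 1 (Gain at $\beta=0$).** *The gain of the ordinary Studentized predictor is*
$$G_p(0)=\Delta_{n,p}:=D_{\mathrm{KL}}\big(\mathrm{St}_n(0,I_p)\,\|\,\mathcal N(0,I_p)\big)\in(0,\infty).$$

Set $\kappa=\max_iK_{ii}/\sigma^2$ and

$$\nu_{\mathrm{sm}}=\operatorname{Tr}(KK_y^{-1}),\qquad h=\sigma^2\operatorname{Tr}(V^{-1}K_*^\top K_y^{-2}K_*),\qquad c_{1,p}=\frac{p\nu_{\mathrm{sm}}/n+h}{2(n+p)}.\tag{5}$$

**Theorem 1 (Predictive cost of DPD fitting).** *There are universal constants $c_0,C>0$ such that the following hold with $b_0=c_0/(n+1+\kappa)$.*

*(a) For every $y\neq0$ and $\beta\in[0,b_0]$, the objective $J_\beta$ has exactly one stationary point satisfying (3). This point is a strict local minimum, is real analytic in $\beta$, and equals $\bar U$ at $\beta=0$.*

*(b) For every $\beta\in[0,b_0]$,*

$$G_p(\beta)=\Delta_{n,p}-c_{1,p}\beta+r_p(\beta),\qquad |r_p(\beta)|\le\overline C_{n,p}\beta^2,\tag{6}$$

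*where $\overline C_{n,p}=C(n+p)\big(n+|\log(\tau_0/\sigma^2)|\big)^2$.*

*(c) If $\rho\in(0,1)$ and $\beta\in[0,b_0]$ satisfy $c_{1,p}\beta+\overline C_{n,p}\beta^2\le\rho\Delta_{n,p}$, then $G_p(\beta)\ge(1-\rho)\Delta_{n,p}>0$.*

The original remainder constant (Anonymous, 2027, equation 43) is a universal multiple of

$$(n+p)(n+1+\kappa)^2\,\mathbb E\big[L_y^2\{1+\exp(b_0L_y)\}\big],\qquad L_y=1+|\log(\bar\tau/(2\pi\sigma^2))|.$$

Ours is no larger, up to a universal factor (Appendix C.5), and it involves neither $\kappa$ nor an exponential moment. As in the original theorem, the universal constants are not evaluated.

## 6 CONCLUSION

The expansion follows from comparing the DPD fit with a tempered GP fit. The comparison remains valid for complex parameters, which supplies the regularity that the theorem needs. It also explains the linear cost, which comes entirely from the dependence of the factor $\zeta_\beta$ on the random scale of the responses. Like the original result, ours concerns small $\beta$, fixed kernel parameters and uncontaminated data.

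## A TOOLS FOR THE PROOFS

We use Banach's contraction principle, the analytic implicit function theorem, and the independence of the length and direction of a standard Gaussian vector. We also use two classical estimates.

**Lemma A.1 (Cauchy and Schwarz estimates).** *Let $f$ be holomorphic on the disc $|s|<\delta$.*

*(i) We have $|f'(0)|\le2\sup|\operatorname{Im}f|/\delta$.*

*(ii) If $f(0)=0$ and $|f|\le B$, then $|f'(0)|\le B/\delta$ and $|f(s)-sf'(0)|\le2B|s|^2/\delta^2$.*

*Proof.* For $r<\delta$, termwise integration gives $f'(0)=\frac{\mathrm i}{\pi r}\int_0^{2\pi}\operatorname{Im}f(r\mathrm e^{\mathrm i\phi})\,\mathrm e^{-\mathrm i\phi}\,d\phi$, which implies (i). For (ii), apply the maximum principle first to $f(s)/s$ and then to $\{f(s)-sf'(0)\}/s^2$. □

## B PROOF OF LEMMA 1

By Gaussian conditioning, the vectors

$$x=\sqrt{\tau_0}\,K_y^{-1/2}y,\qquad x_*=\sqrt{\tau_0}\,V^{-1/2}(y_*-A\bar m)$$

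together form a standard Gaussian vector in $\mathbb R^{n+p}$. We have $\bar\tau=n\tau_0/\|x\|^2$. Define

$$v=\frac{x}{\|x\|},\qquad t=\sqrt{\bar\tau}\,V^{-1/2}(y_*-A\bar m)=\frac{\sqrt n\,x_*}{\|x\|},\qquad \varrho^2=\|x\|^2+\|x_*\|^2.\tag{7}$$

Then $v$ is uniform on the sphere and independent of $t\sim\mathrm{St}_n(0,I_p)$. The pair $(v,t)$ depends only on the direction of $(x,x_*)$, so it is independent of $\varrho$.

The ratio $q_0/q_{\mathrm G}$ equals the ratio of the standard Student-$t$ and Gaussian densities at $t$. Its expected logarithm is therefore $\Delta_{n,p}$. This is positive because the two densities differ, and finite because $\mathbb E\|t\|^2<\infty$ for $n>2$. □

## C PROOF OF THEOREM 1

### C.1 Proof sketch

A stationary point is a weighted GP fit that reproduces its own weights. Lemma 2 shows that nearly equal complex weights give nearly a tempered fit. This yields the solution path and a pointwise remainder bound. We then average the first derivative of the log predictive density.

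### C.2 Construction of the fitted solution

Dividing all kernel matrices, $S$, $\tau$ and $\tau_0$ by $\sigma^2$, and replacing $\sigma^2$ by one, leaves the model, the objective, the region (3), the predictors and the quantities (5) unchanged. We therefore take $\sigma^2=1$. Fix $y\ne0$.

All constants implied by $O(\cdot)$ are universal and independent of $\varepsilon$. The number $\varepsilon\in(0,1/2]$ is itself a universal constant, small enough for the finitely many estimates below. Unmarked norms are Euclidean or operator norms, on complex space when necessary. Transposes involve no conjugation, and logarithms and powers use principal branches.

#### C.2.1 Stationary equations and weighted fits

A system of weights $\lambda=(\Lambda,\Gamma,\omega)$ consists of two diagonal $n\times n$ matrices and a scalar, so it has $2n+1$ entries. Define

$$W_\lambda(U)=\tfrac12\big\{\tau(m^\top K^{-1}m+e^\top\Lambda e)-n\omega\log\tau+\operatorname{Tr}((K^{-1}+\Gamma)S)-\log\det S\big\}.$$

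For positive weights, the only stationary point of $W_\lambda$ is the fit $U_\lambda$ given by

$$m=(K^{-1}+\Lambda)^{-1}\Lambda y,\qquad S=(K^{-1}+\Gamma)^{-1},\qquad \tau=\frac{n\omega}{y^\top(K+\Lambda^{-1})^{-1}y}.\tag{8}$$

The Hessian there is block diagonal in $(m,S,\tau)$ and positive definite. We use (8) to define $U_\lambda$ for complex weights as well.

For $z=(a,u,\theta)\in\mathbb C^n\times\mathbb C^n\times\mathbb C$, put $w_i=(1+a_i)^{-1/2}\exp\{-u_i/(2+2a_i)\}$ and define weights $\lambda_\beta(z)$ by

$$\Lambda_{ii}=\frac{\exp(\theta)w_i}{1+a_i},\qquad \Gamma_{ii}=\Lambda_{ii}\Big(1-\frac{u_i}{1+a_i}\Big),\qquad \omega=\exp(\theta)\Big(\frac1n\sum_iw_i-\beta\xi_\beta\Big).\tag{9}$$

Also define

$$H(U)=\Big((S_{ii})_i,\ (\tau e_i^2)_i,\ \tfrac12\log\frac{\tau}{2\pi}\Big),\qquad P_\beta(z)=U_{\lambda_\beta(z)},\qquad T_\beta(z)=\beta H(P_\beta(z)).$$

At $z=\beta H(U)$, the $w_i$ are those of (2), and $\exp(\theta)=\zeta_\beta$. The derivatives of $\zeta_\beta(\xi_\beta-w_i/\beta)$ with respect to $m_i$, $S_{ii}$ and $\tau$ are then

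$$-\tau\Lambda_{ii}e_i,\qquad \tfrac12\Gamma_{ii},\qquad \tfrac12\Lambda_{ii}e_i^2-\frac{\zeta_\beta(w_i-\beta\xi_\beta)}{2\tau}.$$

Hence

$$\nabla J_\beta(U)=\nabla W_\lambda(U)\big|_{\lambda=\lambda_\beta(\beta H(U))},\tag{10}$$

and this extends to $\beta=0$ by continuity. We will solve $\nabla J_\beta=0$ by solving $z=T_\beta(z)$.

#### C.2.2 Comparison with a tempered fit

When all weights equal $\gamma>0$, equation (8) gives the *tempered fit*, with

$$\bar e_\gamma=y-\bar m_\gamma=(I+\gamma K)^{-1}y,\qquad \bar S_\gamma=(K^{-1}+\gamma I)^{-1},\qquad \bar\tau_\gamma=\frac{n}{y^\top(I+\gamma K)^{-1}y}.\tag{11}$$

The case $\gamma=1$ is $\bar U$. These formulas give $\bar S_\gamma\preceq K$, $\bar S_\gamma\preceq\gamma^{-1}I$ and $\bar\tau_\gamma\|\bar e_\gamma\|^2\le n$.

Since $K^{-1}\bar m_\gamma=\gamma\bar e_\gamma$, any weighted fit satisfies $m-\bar m_\gamma=(K^{-1}+\Lambda)^{-1}(\Lambda-\gamma I)\bar e_\gamma$. Therefore

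$$\sqrt{\bar\tau_\gamma}\,\|\bar S_\gamma^{-1/2}(m-\bar m_\gamma)\|\le\|\bar S_\gamma^{-1/2}(K^{-1}+\Lambda)^{-1}\bar S_\gamma^{-1/2}\|\;\|\Lambda-\gamma I\|\,\sqrt{n/\gamma}.\tag{12}$$

For a complex matrix $X$ and a real matrix $Y\succ0$, including scalars, write $X\simeq Y$ if $\|Y^{-1/2}XY^{-1/2}-I\|=O(\varepsilon)$.

**Lemma 2 (Stability).** *Let $\gamma>0$. On the polydisc $|\beta|<\varepsilon$, $\|z-(0,0,\log\gamma)\|_\infty<\varepsilon$, every weight in $\lambda_\beta(z)$ is $\gamma(1+O(\varepsilon))$. The fit $(m,S,\tau)=P_\beta(z)$ is holomorphic in $(\beta,z)$ and satisfies*

$$S\simeq\bar S_\gamma,\qquad \tau\simeq\bar\tau_\gamma,\qquad \sqrt{\bar\tau_\gamma}\,\|\bar S_\gamma^{-1/2}(m-\bar m_\gamma)\|=O(\varepsilon\sqrt{n\gamma}).\tag{13}$$

*Consequently $T_\beta(z)$ is holomorphic there, and*

$$|S_{ii}|\le2\min(\kappa,1/\gamma),\qquad |\tau|\,\|e\|^2\le2n,\qquad |\log(\tau/\bar\tau_\gamma)|\le1.\tag{14}$$

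*Proof.* The claim about the weights is immediate from (9). The relation $\simeq$ is preserved by inverting both sides, by a Neumann series. It is also preserved by adding the same real positive semidefinite matrix to both sides, and by evaluating both quadratic forms at a nonzero real vector.

Apply these rules to (8), starting from $\Lambda,\Gamma\simeq\gamma I$ and $\omega\simeq\gamma$. They show that all the inverses exist, that $S\simeq\bar S_\gamma$ and $\tau\simeq\bar\tau_\gamma$, and that $(K^{-1}+\Lambda)^{-1}\simeq\bar S_\gamma$. Inequality (12) then completes (13).

The first and third bounds in (14) follow directly. For the second, $\bar S_\gamma\preceq\gamma^{-1}I$ and (13) give $\sqrt{\bar\tau_\gamma}\,\|m-\bar m_\gamma\|=O(\varepsilon\sqrt n)$. Thus $\sqrt{\bar\tau_\gamma}\,\|e\|\le(1+O(\varepsilon))\sqrt n$. □

#### C.2.3 Contraction

Set

$$c_0=\varepsilon/10,\qquad \ell=\tfrac12\log(\bar\tau/2\pi),\qquad L=n+|\ell|,\qquad \delta=c_0/L.$$

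Taking $\gamma=1$ in (14) gives

$$\|T_\beta(z)\|_\infty\le2L|\beta|\qquad\text{for }|\beta|<\varepsilon,\ \|z\|_\infty<\varepsilon.\tag{15}$$

We treat two cases together, each with a convex set $\mathcal C$:

- *Real case:* $\beta\in[0,b_0]$ and $\mathcal C=\{(0,0,\theta):\theta\in\mathbb R\}$.
- *Complex case:* $|\beta|<\delta$ and $\mathcal C=\{0\}$.

Neighborhoods are taken in $\mathbb C^{2n+1}$ with the maximum norm. Let $Z$ be the closed neighborhood of $\mathcal C$ of radius $2c_0=\varepsilon/5$.

In both cases, $T_\beta$ maps the open $\varepsilon$-neighborhood of $\mathcal C$ into $Z$. In the complex case this follows from (15). In the real case, (14) bounds the first $2n$ coordinates by $2\beta\max(\kappa,n)\le2c_0$, and the imaginary part of the last by $\beta/2\le 2c_0$.

In particular, every coordinate of $T_\beta$ has imaginary part at most $\varepsilon/5$ in absolute value. For $z\in Z$ and $\|\eta\|_\infty=1$, apply Lemma A.1(i) to the coordinates of $s\mapsto T_\beta(z+s\eta)$ on $|s|<4\varepsilon/5$. This gives

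$$\|DT_\beta(z)\eta\|_\infty\le\tfrac12.\tag{16}$$

Thus $T_\beta$ is a contraction of the closed convex set $Z$. Its unique fixed point $z(\beta)$ is the limit of the iterates started at $0$, so the two cases agree where they overlap. By (15),

$$\|z(\beta)\|_\infty\le2\|T_\beta(0)\|_\infty\le4L|\beta|.\tag{17}$$

The $j$th iterate is within $2^{-j}\cdot4L|\beta|$ of the limit, so convergence is locally uniform. Hence $z(\beta)$ is holomorphic for $|\beta|<\delta$. For $\beta\in[0,b_0]$, it is real and jointly continuous in $(\beta,y)$.

#### C.2.4 Stationarity, uniqueness and local minimality

Let $\beta\in[0,b_0]$ and $U^{(\beta)}=P_\beta(z(\beta))$. Its weights are positive by Lemma 2, so it is stationary by (10). It satisfies (3), by $S\preceq K$ and (14). Since $z(0)=0$, we have $U^{(0)}=\bar U$.

Conversely, let $U$ be a stationary point satisfying (3), and put $z=\beta H(U)$. This vector is real, and its first $2n$ coordinates lie between $0$ and

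$$\max\{\beta\kappa,\ 2n\beta(1+\beta\kappa)\}\le2\beta(n+\kappa)\le2c_0.$$

So $z$ belongs to the set $Z$ of the real case, and its weights are positive. Equation (10) forces $U=P_\beta(z)$. Hence $z=T_\beta(z)$ and $U=U^{(\beta)}$.

Differentiate (10) in $U$, and use the $z$-derivative of the identity $\nabla W_{\lambda_\beta(z)}(P_\beta(z))=0$. At $U^{(\beta)}$ this gives

$$\nabla^2J_\beta=\nabla^2W_\lambda\,\big(I-DP_\beta\cdot\beta DH\big).$$

The second factor has determinant $\det(I-\beta DH\cdot DP_\beta)=\det(I-DT_\beta)$, which is nonzero by (16). The symmetric matrix $\nabla^2J_\beta$ is thus nonsingular and continuous along the path. It is positive definite at $\beta=0$, where it equals $\nabla^2W_\lambda$, so it stays positive definite. This gives strict local minimality, and the implicit function theorem gives analyticity in $\beta$. Part (a) is proved.

### C.3 A pointwise bound on the predictive density

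Express the predictive location and scale relative to the ordinary fit:

$$\alpha=\sqrt{\bar\tau}\,V^{-1/2}A(m-\bar m),\qquad M=\frac{\bar\tau}{\tau}\,V^{-1/2}(R+ASA^\top)V^{-1/2}.\tag{18}$$

With $t$ as in (7), the log density ratio along the path is

$$\Phi(\beta)=\log\frac{q_\beta(y_*\mid y)}{q_0(y_*\mid y)}=-\frac12\operatorname{Tr}\log M-\frac{n+p}2\log Q,\qquad Q=\frac{n+(t-\alpha)^\top M^{-1}(t-\alpha)}{n+\|t\|^2}.\tag{19}$$

**Lemma 3 (Pointwise remainder).** *For all $y\ne0$, all $y_*$ and all $\beta\in[0,b_0]$,*

$$|\Phi'(0)|\le(n+p)/\delta,\qquad |\Phi(\beta)-\beta\Phi'(0)|\le7(n+p)\beta^2/\delta^2.$$

*Proof.* The matrix $B=V^{-1/2}A\bar S^{1/2}$ has norm at most one, because $A\bar SA^\top\preceq V$. From (18),

$$\|\alpha\|\le\sqrt{\bar\tau}\,\|\bar S^{-1/2}(m-\bar m)\|,\qquad M=\frac{\bar\tau}{\tau}\big\{I+B(\bar S^{-1/2}S\bar S^{-1/2}-I)B^\top\big\}.\tag{20}$$

*Complex $|\beta|<\delta$.* Lemma 2 applies with $\gamma=1$, so (20) gives $\|\alpha\|=O(\varepsilon\sqrt n)$ and $\|M-I\|=O(\varepsilon)$. The numerator and denominator of $Q$ therefore differ by $O(\varepsilon)(\sqrt n+\|t\|)^2$. Thus $Q=1+O(\varepsilon)$, uniformly in $t$. It follows that $\Phi$ is holomorphic on this disc, with $\Phi(0)=0$ and $|\Phi|\le n+p$. Lemma A.1(ii) proves the first claim, and the second for $\beta<\delta$.

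*Real $\delta\le\beta\le b_0$.* Put $N=\exp(\beta/\delta)$. By Lemma 2 with $\gamma=\exp(\theta)$, each weight is within a factor $2$ of $\exp(\theta)$. By (17), $|\theta|\le4c_0\beta/\delta$. Since $\log2+4c_0\le1$, all weights lie in $[1/N,N]$.

By (8), both $S$ and $(K^{-1}+\Lambda)^{-1}$ lie between $\bar S/N$ and $N\bar S$, and $\tau/\bar\tau\in[N^{-2},N^2]$. Equations (18), (20) and (12) give

$$N^{-3}I\preceq M\preceq N^3I,\qquad \|\alpha\|\le N^2\sqrt n.$$

Each of $n+\|t-\alpha\|^2$ and $n+\|t\|^2$ is therefore at most $3N^4$ times the other. Hence $|\log Q|\le\log(3N^7)\le9\beta/\delta$, and $|\Phi(\beta)|\le6(n+p)\beta/\delta$. Add the bound on $\beta|\Phi'(0)|$ and use $\beta/\delta\le\beta^2/\delta^2$. □

### C.4 First-order predictive cost

We show that $\mathbb E\Phi'(0)=-c_{1,p}$, using the variables $v,t,\varrho$ of (7).

**Separating the scale.** The equation $z(\beta)=\beta H(U^{(\beta)})$ gives $z'(0)=H(\bar U)$. Its last coordinate is $\ell$. Its other coordinates do not change when $y$ is multiplied by a positive constant, so they are continuous functions of $v$. By (9), the derivative of each weight at $\beta=0$ is therefore $\ell$ plus a continuous function of $v$.

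For fixed weights, (8) and (18) show that $\alpha$ and $M$ are also unchanged by this rescaling. The chain rule gives

$$(\alpha'(0),M'(0))=(\alpha_0,M_0)+\ell\,(\alpha_1,M_1),$$

where $\alpha_j$ and $M_j$ are continuous, hence bounded, functions of $v$. The pair $(\alpha_1,M_1)$ is the derivative when all weights move together, that is, the derivative along the tempered fits (11) at $\gamma=1$.

Put $\psi(t)=\frac{n+p}2\log(1+\|t\|^2/n)$ and $X_j(t)=\alpha_j+M_jt/2$. Differentiating (19) gives

$$\Phi'(0)=s_0+\ell s_1,\qquad s_j=\nabla\psi\cdot X_j-\tfrac12\operatorname{Tr}M_j.\tag{21}$$

Each $s_j$ is a bounded function of $(v,t)$.

**Integration by parts.** Given $v$, the vector $t$ has density $f\propto\exp(-\psi)$, and $fs_j=-\operatorname{div}(fX_j)$. Hence

$$\mathbb E[\phi s_j\mid v]=\mathbb E[\nabla\phi\cdot X_j\mid v]\qquad\text{for }\phi=1\text{ and }\phi=\psi,$$

since the boundary term on a sphere of radius $r$ decays at least as fast as $r^{-n}\log r$. The choice $\phi=1$ gives $\mathbb E[s_j\mid v]=0$, or equivalently $\mathbb E[\nabla\psi\cdot X_j\mid v]=\frac12\operatorname{Tr}M_j$. The choice $\phi=\psi$ then gives $\mathbb E[\psi s_j\mid v]=\frac12\operatorname{Tr}M_j$.

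Because $\varrho^2=\|x\|^2(1+\|t\|^2/n)$, we have

$$\ell=\frac12\log\frac{n\tau_0}{2\pi\varrho^2}+\frac{\psi(t)}{n+p}.$$

The first term is integrable and independent of $(v,t)$, so its product with $s_1$ has mean zero. Thus

$$\mathbb E\Phi'(0)=\frac{\mathbb E[\psi s_1]}{n+p}=\frac{\mathbb E\operatorname{Tr}M_1}{2(n+p)}.\tag{22}$$

**The tempered derivative.** At $\gamma=1$, equation (11) gives $\partial_\gamma\bar S_\gamma=-\bar S^2$ and $\partial_\gamma\log\bar\tau_\gamma=v^\top KK_y^{-1}v$. Since $A\bar S=K_*^\top K_y^{-1}$, equation (18) yields

$$\operatorname{Tr}M_1=-\operatorname{Tr}(V^{-1}A\bar S^2A^\top)-p\,v^\top KK_y^{-1}v=-h-p\,v^\top KK_y^{-1}v.$$

Substituting in (22) and using $\mathbb E[vv^\top]=I/n$ gives $\mathbb E\Phi'(0)=-c_{1,p}$.

### C.5 Remainder bound and gain retention

Let $\chi=\|x\|^2/n$, so that $2\ell=\log(\tau_0/2\pi)-\log\chi$. The inequality $\log^2\chi\le\chi+\chi^{-1}-2$ gives $\mathbb E\log^2\chi\le2/(n-2)\le2$. Thus $L$ differs from $n+\frac12|\log\tau_0|$ by a variable with universally bounded second moment. Both quantities are at least $3$, so $\mathbb EL^2$ is within a universal factor of $(n+|\log\tau_0|)^2$.

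Lemma 3 now shows that $\Phi(\beta)$ is integrable, and Lemma 1 gives $G_p(\beta)=\Delta_{n,p}+\mathbb E\Phi(\beta)$. Taking expectations in Lemma 3, with $\delta=c_0/L$, we obtain

$$|G_p(\beta)-\Delta_{n,p}+c_{1,p}\beta|\le7c_0^{-2}(n+p)\,\mathbb E[L^2]\,\beta^2\qquad\text{for }0\le\beta\le b_0.$$

Undoing the normalization replaces $\tau_0$ by $\tau_0/\sigma^2$ and proves (b). The comparison of constants in Section 5.2 follows from $L\le n(1+2|\ell|)=nL_y$. Finally, (6) gives $G_p(\beta)\ge\Delta_{n,p}-c_{1,p}\beta-\overline C_{n,p}\beta^2$, which proves (c). □
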